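# THE EXACT RATE OF SELECTION AMONG QUOTIENT REGRESSION ESTIMATORS, WITH OR WITHOUT RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function $r$ can be estimated by dividing a linear estimator of $rf$ by a linear estimator of the design density $f$. We determine how well this can be done when the two smoothers are selected among at most $e^L$ pairs. The smoothers are arbitrary, provided that they are uniformly bounded on $\mathbb L^2$, satisfy a norm connection, and that the denominator reproduces constants. The response is truncated and may be independently censored. When $r$ and $f$ are bounded away from zero and lie in periodic Besov balls on $[0,1]^d$ with indices $\alpha>\beta+1$ and $\beta>d/2$ respectively, the best integrated risk is of order
$$n^{-2\alpha/(2\alpha+d)}+\big(n^{\beta+1}L^{\alpha-1}\big)^{-2/(2\beta+2+d)},$$
uniformly in $L\ge1$. Collections of polynomial size therefore gain one derivative over the design, up to a logarithmic factor, and no more. The trigonometric collection gains exactly half a derivative.

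**AMS Classification:** 62G08; 62C20; 62N01.

**Keywords and phrases.** Lower bound. Model selection. Quotient estimator. Right censoring. Rough design.

## 1. Introduction

Brunel and Comte [3] give two estimators of a regression function with a censored response. Their least squares estimator has the minimax rate, in empirical norm, without any smoothness of the design density. Their second estimator divides a penalized projection estimator of $\psi=rf$ by one of $f$. If $r$ and $f$ have regularities $\alpha$ and $\beta$, their bound for this quotient [3, Proposition 4.2] corresponds to the regularity $\alpha\wedge\beta$. They also report that quotients can do much better in practice than such a bound suggests.

Later work bounds the numerator and denominator separately in the same way: see Comte and Marie [4], Halconruy and Marie [12], and Bertin, Fermin and Padrino [1]. The simulations in [4] indicate that the two errors can cancel. We ask how much cancellation is possible if the approximation spaces, the smoothers and the selection rule may all be redesigned.

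For a common kernel and bandwidth, the dependence of the Nadaraya–Watson bias on $f$ is classical, and Fan [8] showed that it destroys minimax efficiency. That computation does not cover two unrelated, possibly nonlocal smoothers chosen after seeing the data. Lower bounds for linear estimators, as in Donoho and Johnstone [6], do not apply either, since selection is nonlinear and our Besov balls are favourable to linear methods.

We find the exact rate as a function of the size of the collection. Optimizing over all collections of a given size is in the spirit of Temlyakov's nonlinear widths [18]. For example, with $d=1$, $\alpha=3$ and $\beta=1$, our results read as follows.

| Quotient method | Worst-case risk |
|---|---|
| Trigonometric spaces, separate penalties as in [3] | at least of order $n^{-2/3}$ |
| Trigonometric spaces, best selection rule | $\asymp n^{-3/4}$ |
| Best admissible collection of $n$ pairs | $\asymp(n\ln n)^{-4/5}$ |
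| Best admissible collection of $e^L$ pairs | $\asymp n^{-6/7}+(nL)^{-4/5}$ |

In this example, the minimax rate $n^{-6/7}$ requires $\exp(cn^{1/14})$ pairs.

Section 2 introduces the model and the admissible smoothers. General collections are treated in Section 3 and the trigonometric collection in Section 4. Section 5 contains the proofs.

## 2. Preliminaries on the model and on the smoothers

### 2.1. Regression with a censored response

We use the model of [3] with truncation time $1$. Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d., where $Y_i\ge0$ and $X_i$ has density $f$ on $[0,1]^d$, identified with the torus. The censoring times $C_i>0$ are i.i.d. and independent of these variables. Their survival function $\bar G$ is continuous, and $c_G=\bar G(1)>0$. We observe $X_i$ and
$$Z_i=Y_i\wedge1\wedge C_i,\qquad \delta_i=\mathbf 1\{Y_i\wedge1\le C_i\},$$
and we estimate $r(x)=\mathbb E(Y_1\wedge1\mid X_1=x)$. All results hold for each such $\bar G$. The case $c_G=1$ is ordinary regression.

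The synthetic responses of [13] and their empirical versions are
$$W_i=\frac{\delta_iZ_i}{\bar G(Z_i)},\qquad \hat W_i=\frac{\delta_iZ_i}{\hat{\bar G}(Z_i)},\qquad \hat{\bar G}(y)=\prod_{Z_{(i)}\le y}\Big(\frac{n-i+1}{n-i+2}\Big)^{1-\delta_{(i)}}.$$
We have $\mathbb E(W_i\mid X_i)=r(X_i)$. If $\mathbb P(Y_1>1)\ge1/4$, Lemma 3.1 of [3] gives $\mathbb E\sup_{[0,1]}|\hat{\bar G}-\bar G|^{2k}=O(n^{-k})$ for each $k$, uniformly in the law of $Y_1$. Since $\hat{\bar G}\ge1/(n+1)$, splitting on the event $\hat{\bar G}(1)\ge c_G/2$ yields
$$\mathbb E\Delta^2\le C/n,\qquad \Delta=\max_i|\hat W_i-W_i|.\tag{2.1}$$

### 2.2. Besov classes

We write $\|\cdot\|$ for the $\mathbb L^2$ norm, $\|\cdot\|_{(s)}$ for the norm of the periodic space $\mathcal B^s_{2,\infty}$, and $|k|$ for the maximum norm on $\mathbb R^d$. The Fourier coefficients of $h$ are $c_k(h)$. The following facts are standard for $s>d/2$.

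**(B1)** The norm $\|h\|_{(s)}$ is equivalent to $\|h\|+\sup_{m\ge1}m^s(\sum_{|k|\ge m}|c_k(h)|^2)^{1/2}$. Hence $\sum_k(1+|k|)^t|c_k(h)|\le C\|h\|_{(s)}$ for $0\le t<s-d/2$.

**(B2)** The space is an algebra. If $h$ is bounded in norm and $h\ge1/4$, then $1/h$ is bounded in norm [15].

**(B3)** Piecewise polynomials of degree $\lfloor s\rfloor$ on the regular partition into $m^d$ cubes approximate $h$ in $\mathbb L^2$ within $Cm^{-s}\|h\|_{(s)}$ [5].

**(B4)** If $s>1+d/2$ and $L\ge1$, the unit ball is covered by at most $e^L$ balls of radius $CL^{-(s-1)/d}$ in the $C^1$ norm [2, 7].

Fix $\alpha,\beta>d/2$ and $R\ge2$. Let $\mathcal P$ be the class of laws of $(X_1,Y_1)$ such that
$$\|r\|_{(\alpha)}\le R,\quad \|f\|_{(\beta)}\le R,\quad r\ge\tfrac14,\quad f\ge\tfrac12,\quad \mathbb P(Y_1>1)\ge\tfrac14 .$$

### 2.3. Quotient estimators

We identify a real kernel $K(x,y)$ with its integral operator, and a function with its multiplication operator. Put $D(K)=\iint K^2$. For a fixed $A\ge1$, consider the condition
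$$(\mathcal H)\qquad \|K\|_{\rm op}\le A,\quad D(K)\le n,\quad \sup_{x,y}\max\big\{|K(x,y)|,\|K(x,\cdot)\|^2,\|K(\cdot,y)\|^2\big\}\le A\,D(K).$$
A pair $\kappa=(K,J)$ is *admissible* if both kernels satisfy $(\mathcal H)$ and $J1=1$.

For an orthogonal projection, $D(K)$ is the dimension and $(\mathcal H)$ is the norm connection $(\mathcal H_1)$ of [3], with $A=\Phi_0^2$. Thus any two spaces that satisfy $(\mathcal H_1)$ and contain the constants give an admissible pair. So do periodized bounded, compactly supported convolution kernels of any order and integral one, with bandwidths such that $D(K),D(J)\le n$. We assume no symmetry, positivity, locality or translation invariance.

Define
$$\hat\psi_K=\frac1n\sum_{i=1}^n\hat W_iK(\cdot,X_i),\qquad \hat f_J=\frac1n\sum_{i=1}^nJ(\cdot,X_i),\qquad \hat r_\kappa=0\vee\frac{\hat\psi_K}{\hat f_J}\wedge1,$$
with $\hat r_\kappa=0$ where $\hat f_J=0$. A wider truncation, as in [3], can only increase the error. For a finite collection $\mathcal K$ of admissible pairs, which may depend on $n$, let
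$$\mathcal R_n(\mathcal K)=\inf_{\hat\kappa}\sup_{\mathcal P}\mathbb E\|\hat r_{\hat\kappa}-r\|^2,$$
where the infimum is over all data-driven choices in $\mathcal K$. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on $\alpha,\beta,d,R,A,c_G$.

## 3. Study of general collections

Let $\mathcal R_n(L)$ be the infimum of $\mathcal R_n(\mathcal K)$ over all collections of at most $e^L$ admissible pairs. For $\alpha>\beta+1$, put
$$\gamma=\frac{\alpha-\beta-1}{\alpha-1}\in(0,1),\qquad L_n^*=n^{\gamma d/(2\alpha+d)}.$$

**Theorem 3.1.** *Let $\alpha,\beta>d/2$, and let $A$ exceed a constant depending on $\alpha,\beta,d$. There is $n_0$ such that the following holds for all $n\ge n_0$ and all $L\ge1$.*

*(i) If $\alpha\le\beta+1$, then $\mathcal R_n(L)\asymp n^{-2\alpha/(2\alpha+d)}$.*

*(ii) If $\alpha>\beta+1$, then*
$$\mathcal R_n(L)\asymp n^{-\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2(\beta+1)}{2\beta+2+d}}\,L^{-\frac{2(\alpha-1)}{2\beta+2+d}}.\tag{3.1}$$
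*For $L\le L_n^*$, the lower bound holds even for the oracle risk $\sup_{\mathcal P}\mathbb E\min_{\kappa\in\mathcal K}\|\hat r_\kappa-r\|^2$ of every such collection.*

The next statement follows at once.

**Corollary 3.1.** *In case (ii), collections of at most $e^{L_n}$ admissible pairs can attain the minimax rate if and only if $\liminf L_n/L_n^*>0$. For each fixed $p>0$, the best risk with at most $n^p$ pairs is of order*
$$n^{-\frac{2(\beta+1)}{2\beta+2+d}}(\ln n)^{-\frac{2(\alpha-1)}{2\beta+2+d}}.$$

The upper bound combines two known ideas. The commutator of a local smoother with a Lipschitz function gains one derivative, as in Friedrichs' lemma [9]. A multiplicative guide, as in Glad [10], reduces the Lipschitz constant, and we take the guides from a net of size $e^L$.

The main work is the lower bound. An accurate numerator must nearly commute with many multiplication operators, except on about $L$ directions that selection can neutralize. It must also be close to the identity at low frequencies. A trace computation shows that these two properties force a large dimension $D(K)$, and hence a large variance. Traces are used in a related way, as an obstruction to approximate commutation, by Voiculescu [19].

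**Remark 3.1.** The collection attaining (3.1) depends on the class, and its numerators are oblique projections. For collections of orthogonal projections the lower bound applies, but we do not claim that its dependence on $L$ is attained. The proof does show that ordinary piecewise polynomial quotients of sufficiently high degree, with a common data-driven partition, attain $n^{-2s/(2s+d)}$ with $s=\alpha\wedge(\beta+1)$.

## 4. Study of the trigonometric collection

For $m\in\mathbb N^d$, let $\Pi_m$ be the projection on the frequencies $|k_i|\le m_i$, of dimension $D_m=\prod_i(2m_i+1)$. As in [3, Proposition 4.2], we restrict to $\ln n\le D_m\le\sqrt{n/\ln n}$. Let $\mathcal T_n$ be the collection of all pairs $(\Pi_m,\Pi_{m'})$. Both results below also hold for the nested subcollection in which $m$ and $m'$ each have equal coordinates.

**Theorem 4.1.** *If $\alpha,\beta>d/2$, then $\mathcal R_n(\mathcal T_n)\asymp n^{-2s/(2s+d)}$ with $s=\alpha\wedge(\beta+\frac12)$. This rate is attained by a rule that does not use $\alpha$, $\beta$ or $\bar G$.*

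The rule of [3] selects the two spaces separately:
$$\hat m\in\arg\min_m\Big\{-\|\hat\psi_{\Pi_m}\|^2+\lambda_1\mathbb E(W_1^2)\frac{D_m}n\Big\},\qquad \hat m'\in\arg\min_m\Big\{-\|\hat f_{\Pi_m}\|^2+\lambda_2\frac{D_m}n\Big\}.$$

**Proposition 4.1.** *Let $\beta>d/2$ and $\lambda_1,\lambda_2>1$. For large $n$, the quotient selected by this rule has risk at least $cn^{-2\beta/(2\beta+d)}$ at some law of $\mathcal P$ with constant $r$. Here $c$ also depends on $\lambda_1,\lambda_2$.*

So the design term in [3, Proposition 4.2] cannot be removed by a finer analysis of that estimator. Its exponent is printed there with $1$ in place of $d$, and should be read with $d$.

## 5. Proofs

For $\kappa=(K,J)$ we write
$$D=D(K)+D(J),\qquad B=K(rf)-rJf,\qquad \nu=\hat\psi_K-K(rf),\qquad \nu'=\hat f_J-Jf.$$
Thus $\hat\psi_K-r\hat f_J=B+\nu-r\nu'$.

### 5.1. A selection rule

**Lemma 5.1.** *Let $|\mathcal K|\le e^L$ with $L\ge1$. There is a rule, depending only on $\mathcal K$ and the data, such that on $\mathcal P$*
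$$\mathbb E\|\hat r_{\hat\kappa}-r\|^2\le C\min_{\kappa\in\mathcal K:\ Jf\ge3/8}\Big(\|B\|^2+\frac{D+L}n\Big).$$

*Proof.* Suppose that $Jf\ge3/8$. Distinguishing whether $\hat f_J\ge1/4$ gives
$$|\hat r_\kappa-r|\le4(|B|+|\nu|+|\nu'|)+8|\nu'|.$$
Replacing $\hat W_i$ by $W_i$ moves $\hat\psi_K$ by at most $\Delta\sqrt{AD}$ in $\mathbb L^2$. By (2.1), $\mathbb E(\|\nu\|^2+\|\nu'\|^2)\le CD/n$. So $\hat r_\kappa$ has risk at most $C(\|B\|^2+D/n)$. The same holds for the estimator $\check r_\kappa$ computed from the first half of the sample.

We now use hold-out selection [11, Chapter 7]. Let $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ be the empirical norm and product on the second half, and let $\|h\|_f^2=\int h^2f$. Let $\check r$ minimize $\|\hat W-\check r_\kappa\|_*$. For each candidate $t=\check r_\kappa$,
$$\|\check r-r\|_*^2\le\|t-r\|_*^2+2\langle W-r,\check r-t\rangle_*+2\Delta\|\check r-t\|_*.$$
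Condition on the first half. By Bernstein's inequality, with probability at least $1-4e^{-x}$ every candidate satisfies
$$\big|\|t-r\|_*^2-\|t-r\|_f^2\big|+|\langle W-r,t-r\rangle_*|\le\tfrac18\|t-r\|_f^2+C(L+x)/n.$$
We combine these two displays, integrate in $x$, and use (2.1) and $\|\cdot\|_f\asymp\|\cdot\|$. This gives
$$\mathbb E\|\check r-r\|^2\le C\min_\kappa\mathbb E\|\check r_\kappa-r\|^2+CL/n.$$
Finally let $\hat\kappa$ minimize $\|\hat r_\kappa-\check r\|$. Then $\|\hat r_{\hat\kappa}-r\|\le\min_\kappa\|\hat r_\kappa-r\|+2\|\check r-r\|$. □

### 5.2. Proof of the upper bounds in Theorem 3.1

Let $P_m$ be the orthogonal projection on piecewise polynomials of degree $\lfloor\alpha\rfloor+\lfloor\beta\rfloor$ on $m^d$ equal cubes. It satisfies $(\mathcal H)$ as long as $D(P_m)\asymp m^d$ is at most $n$. By (B1), $f$ is uniformly Hölder, so $P_mf\ge3/8$ for large $m$.

Write $[P_m,v]=P_mv-vP_m$, and let $\operatorname{osc}_m(v)$ be the largest oscillation of $v$ on a cube. Since $P_m$ commutes with piecewise constant functions, $\|[P_m,v]\|_{\rm op}\le2\operatorname{osc}_m(v)$. Let $p$ and $q$ be the piecewise polynomial projections of $v$ and $f$, of degrees $\lfloor\alpha\rfloor$ and $\lfloor\beta\rfloor$. Then $P_m$ fixes $q$ and $pq$, so
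$$[P_m,v]f=[P_m,v](f-q)+(P_m-I)\big((v-p)q\big).$$
As $\|q\|_\infty\le C\|f\|_\infty\le C$, (B3) gives
$$\|[P_m,v]f\|\le Cm^{-\beta}\operatorname{osc}_m(v)+Cm^{-\alpha}\|v\|_{(\alpha)}.\tag{5.1}$$

In case (i), take $K=J=P_m$, so that $B=[P_m,r]f$. The number $t=(\alpha-\beta)_+$ satisfies $t\le1$ and $t<\alpha-d/2$. By (B1), $\operatorname{osc}_m(r)\le Cm^{-t}$, and so $\|B\|\le Cm^{-\alpha}$. Choose $m\asymp n^{1/(2\alpha+d)}$.

In case (ii), we may assume $L\le L_n^*$. By (B4), the regression functions of $\mathcal P$ have a $C^1$-net of radius $CL^{-(\alpha-1)/d}$ with at most $e^L$ elements, all taken in the class. To each element $r_0$ associate the admissible pair
$$K(x,y)=r_0(x)P_m(x,y)/r_0(y),\qquad J=P_m.$$
Its bias is $B=r_0[P_m,r/r_0]f$. For the element closest to $r$, we have $\|\nabla(r/r_0)\|_\infty\le CL^{-(\alpha-1)/d}$, and $\|r/r_0\|_{(\alpha)}\le C$ by (B2). Lemma 5.1 and (5.1) bound the risk by
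$$C\big(m^{-2\alpha}+m^{-2\beta-2}L^{-2(\alpha-1)/d}+(m^d+L)/n\big).$$
Choose $m\asymp n^{1/(2\alpha+d)}\vee(nL^{-2(\alpha-1)/d})^{1/(2\beta+2+d)}$, and note that $L/n\le n^{-2\alpha/(2\alpha+d)}$. □

### 5.3. Two key results

Let $Q_{r,f}$ be the law under which $X_1$ has density $f$, and $Y_1$ equals $2$ with conditional probability $r(X_1)$ and $0$ otherwise. The first lemma shows that an accurate quotient has both a small dimension and a small bias.

**Lemma 5.2.** *Let $1/4\le r\le3/4$, $1/2\le f\le2$ and $|\mathcal K|\le e^L$, where $1\le L\le\sqrt n/\ln n$. For large $n$, with $Q_{r,f}$-probability at least $3/4$, every $\kappa\in\mathcal K$ satisfies*
$$\sqrt{\frac Dn}+\Big\|\frac{|B|\wedge1}{1+|Jf|}\Big\|\le C\Big(\|\hat r_\kappa-r\|+\sqrt{\frac Ln}\Big).\tag{5.2}$$
*In particular, if $\mathbb E\min_\kappa\|\hat r_\kappa-r\|^2\le u^2$ and $u^2\ge L/n$, then the left side of (5.2) is at most $Cu$ for some $\kappa$.*

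*Proof.* We use Talagrand's inequality in the form of Massart [14, Theorem 3]. Let $S=\sup_h|n^{-1}\sum_ih(U_i)|$, where the $U_i$ are i.i.d. and $h$ ranges over a countable class with $|h|\le b$ and $\operatorname{Var}h(U_1)\le v$. The class need not be centered. For each $\vartheta>0$, with probability at least $1-2e^{-x}$,
$$|S-\mathbb ES|\le\vartheta\,\mathbb ES+C\sqrt{vx/n}+C_\vartheta bx/n.\tag{5.3}$$

Under $Q_{r,f}$ we have $W_i\in\{0,1/c_G\}$ and $\hat W_i=\hat cW_i$, where $\hat c=c_G/\hat{\bar G}(1)$. With probability at least $7/8$, $|\hat c-1|\le C/\sqrt n$. On this event, replacing $\hat W_i$ by $W_i$ changes every $\hat r_\kappa$ by at most $C/\sqrt n$. We make this replacement.

By duality, $\|\nu\|$, $\|\nu'\|$ and $S=\|\hat\psi_K-r\hat f_J\|_1$ are suprema of the above form, with $v\le C$ and $b\le C\sqrt D$ by $(\mathcal H)$. Take $x=L+4$ and $\vartheta=1/2$. With probability at least $7/8$, for all $\kappa$,
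$$\|\nu\|+\|\nu'\|\le C\sqrt{\frac{D+L}n},\qquad S\ge\frac{\mathbb ES}2-C\sqrt{\frac Ln}-\frac C{\ln n}\sqrt{\frac Dn}.\tag{5.4}$$
In particular $\|\hat\psi_K\|+\|\hat f_J\|\le C$.

Where $|\hat r_\kappa-r|<1/4$, the quotient is not truncated. Treating this set and its complement separately, we obtain the pointwise bounds
$$|\hat\psi_K-r\hat f_J|\le4|\hat r_\kappa-r|\,(|\hat\psi_K|+|\hat f_J|),\tag{5.5}$$
$$|B|\wedge1\le4|\hat r_\kappa-r|\,(1+|Jf|)+|\nu|+2|\nu'|.\tag{5.6}$$
By (5.5) and the Cauchy–Schwarz inequality, $S\le C\|\hat r_\kappa-r\|$.

To bound $\sqrt{D/n}$, we may assume that $D$ exceeds a large constant, since $L\ge1$. Put $\zeta=\nu-r\nu'$. Both values of $W_1$ have conditional probability at least $c_G/4$. Hence $\mathbb E[(W_1s-t)^2\mid X_1]\ge c(s^2+t^2)$ for all real $s,t$, and
$$n\,\mathbb E\|\zeta\|^2=\int\mathbb E\big(W_1K(x,X_1)-r(x)J(x,X_1)\big)^2dx-\|B\|^2\ge cD-C\ge cD/2.$$
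Also, $(\mathcal H)$ gives $\mathbb E\zeta(x)^4\le C(D^2/n^2+D^3/n^3)\le CD^2/n^2$. As $\zeta$ is centered, Hölder's inequality yields
$$\mathbb ES\ge\frac12\int\mathbb E|\zeta|\ge\frac{(\int\mathbb E\zeta^2)^{3/2}}{2(\int\mathbb E\zeta^4)^{1/2}}\ge c\sqrt{D/n}.$$
With (5.4), this bounds the first term of (5.2). The second term is then bounded by (5.6) and (5.4). The last assertion follows from Markov's inequality. □

The second lemma concerns an operator that is nearly constant on a fraction $e^{-\Lambda}$ of a hypercube.

**Lemma 5.3.** *Let $\varphi_1,\dots,\varphi_N$ be orthonormal, let $\sigma_k>0$, and put $u_\omega=\sum_k\sigma_k\omega_k\varphi_k$. Let $\Omega\subset\{-1,1\}^N$ have uniform probability at least $e^{-\Lambda}$. Suppose that a bounded operator $H$ satisfies $\|H(u_\omega-u_{\omega'})\|\le t$ for all $\omega,\omega'\in\Omega$. Then every bounded operator $V$ with range in the span of the $\varphi_k$ satisfies*
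$$|\operatorname{tr}(HV)|\le64\Lambda\|H\|_{\rm op}\|V\|_{\rm op}+2t\Big(\sum_k\sigma_k^{-2}\|V^*\varphi_k\|^2\Big)^{1/2}.$$

*Proof.* Let $\omega$ be uniform on the hypercube, and let $y$ be its Euclidean projection on the convex hull of $\Omega$. Talagrand's convex distance inequality [17, Theorem 4.1.1] gives $\mathbb E\exp(|\omega-y|_2^2/16)\le e^\Lambda$. Hence $\mathbb E|\omega-y|_2^2\le16\Lambda$.

Define $U:\mathbb R^N\to\mathbb L^2$ by $Uz=Hu_z$. Put $\Psi=\mathbb E[(\omega-y)\omega^\top]$, so that $I-\Psi=\mathbb E[y\omega^\top]$. Fix $\omega^0\in\Omega$. Bessel's inequality, applied to $\omega-y$ and to $U(y-\omega^0)$, gives the Hilbert–Schmidt bounds
$$\|\Psi\|_{\rm HS}^2\le16\Lambda,\qquad\|U(I-\Psi)\|_{\rm HS}\le t.$$
By the singular value decomposition, $\Psi=\Psi_1+\Psi_2$ with $\operatorname{rank}\Psi_1\le64\Lambda$ and $\|\Psi_2\|_{\rm op}\le1/2$. Let $Q$ be the orthogonal projection on the range of $U\Psi_1$. Then
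$$(I-Q)U=(I-Q)U(I-\Psi)(I-\Psi_2)^{-1},$$
so $\|(I-Q)U\|_{\rm HS}\le2t$.

Finally $HV=U\tilde V$, where $(\tilde Vh)_k=\sigma_k^{-1}\langle Vh,\varphi_k\rangle$. Therefore
$$\operatorname{tr}(HV)=\operatorname{tr}(QHV)+\operatorname{tr}\big((I-Q)U\tilde V\big).$$
Bound the first term using the rank of $Q$, and the second by the Cauchy–Schwarz inequality. □

### 5.4. Proof of the lower bounds in Theorem 3.1

Every estimator has maximal risk at least $cn^{-2\alpha/(2\alpha+d)}$. This is Stone's bound [16] for binary responses and uniform design, and censoring is a randomization of the complete data. It remains to prove the oracle bound in (ii) for $L\le L_n^*$, the range in which the second term of (3.1) dominates.

Let $\Gamma\ge1$ be a large constant and $\eta\le1$ a small one. In this proof, $C$ depends on neither. Terms $o(1)$ are uniform in $L$ and $\mathcal K$ for fixed $\Gamma,\eta$. Put
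$$\ell=\lceil(\Gamma L)^{1/d}\rceil,\qquad M=(n\ell^{2-2\alpha})^{1/(2\beta+2+d)},\qquad\varepsilon=M^{-\beta-1}\ell^{1-\alpha}=\sqrt{M^d/n}.$$
For fixed $\Gamma$, $\varepsilon^2$ has the order of the second term of (3.1). Since $L\le L_n^*$, we have $\ell/M=O(n^{-(1-\gamma)/(2\alpha+d)})$. Fix $\tau>0$ with $\alpha\tau<(1-\gamma)/(2\alpha+d)$, and set $m_0=\ell n^\tau$. Then
$$m_0/M\to0,\qquad\varepsilon m_0^\alpha\to0,\qquad M^{d/2}\big(\varepsilon+M^{-\beta}\sqrt{\ln M}\big)\to0.\tag{5.7}$$

**Step 1. A family of laws.** Let $(\varphi_k)_{k\in\mathbb Z^d}$ be the real trigonometric basis, with one cosine and one sine for each pair $\pm k\ne0$. Partition the torus into $\ell^d$ equal cubes with centres $x_j$. Fix a smooth function $b$, supported in $(-1/2,1/2)^d$ and equal to $1$ on $[-1/4,1/4]^d$. Define
$$\rho_\theta(x)=1+a\ell^{1-\alpha}\sum_j\theta_j\cdot(x-x_j)\,b(\ell(x-x_j)),$$
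$$g_\xi=\frac12+\varepsilon m_0^{-d/2}\sum_{|k|\le m_0}\xi_k\varphi_k,\qquad f_\omega=1+aM^{-\beta}\sum_{1\le|k|\le M}|k|^{-d/2}\omega_k\varphi_k.$$
Here $\xi_k,\omega_k\in\{-1,1\}$ and $\theta_j\in\{0,\mathbf e_1,\dots,\mathbf e_d\}$, where the $\mathbf e_i$ are the coordinate vectors. We give all these parameters independent uniform laws.

The derivatives of order $p$ of $\rho_\theta-1$ are $O(a\ell^{p-\alpha})$, so $\|\rho_\theta-1\|_{(\alpha)}\le Ca$. By (B1) and (5.7),
$$\|g_\xi-\tfrac12\|_{(\alpha)}=o(1),\quad\|f_\omega-1\|_{(\beta)}\le Ca,\quad\|f_\omega-1\|_\infty=o(1),\quad\|f_\omega-1\|\le CM^{-\beta}\sqrt{\ln M}.$$
Fix $a>0$ small, independently of $\Gamma$ and $\eta$. By (B2), the laws $Q_{r,f}$ with $r=\rho_\theta g_\xi$ and $f=f_\omega$ then belong to $\mathcal P$ and satisfy the hypotheses of Lemma 5.2. Indeed, $L_n^*\le\sqrt n/\ln n$ for large $n$, because $\alpha>d/2$.

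Suppose that the oracle risk is at most $\eta^2\varepsilon^2$ at each of these laws. We have $L/n=o(\varepsilon^2)$, so Lemma 5.2 attaches a pair to each triple $(\theta,\xi,\omega)$. Some pair $(K,J)$ is attached to a set $\mathcal S$ of triples of probability at least $e^{-L}$. We fix this pair. It satisfies
$$D\le C\eta^2M^d.\tag{5.8}$$
Hence $\|Kh\|_\infty+\|Jh\|_\infty\le CM^{d/2}\|h\|$ for all $h$. As $J1=1$, (5.7) gives $\|Jf_\omega-1\|_\infty=o(1)$. Consequently $\||B|\wedge1\|\le C\eta\varepsilon$ on $\mathcal S$.

The same estimates give $\|B-B'\|_\infty=o(1)$ for the biases of two triples with a common $\theta$. When $|B-B'|\le1$, we have $|B-B'|\le(|B|\wedge1)+(|B'|\wedge1)$. Thus
$$\|B-B'\|\le C\eta\varepsilon\quad\text{for two triples of }\mathcal S\text{ with the same }\theta.\tag{5.9}$$

**Step 2. Elimination of the denominator.** Choose $\xi$ whose section of $\mathcal S$ has probability at least $e^{-L}$, and put $g=g_\xi$. Draw $\theta^0,\dots,\theta^d,\omega$ independently. By Jensen's inequality, all $d+1$ triples $(\theta^i,\xi,\omega)$ lie in $\mathcal S$ with probability at least $e^{-(d+1)L}$.

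Call cube $j$ *good* if $\theta^0_j=0$ and $\theta^i_j=\mathbf e_i$ for $1\le i\le d$. The cubes are good independently, each with probability $q=(d+1)^{-(d+1)}$. By Chernoff's bound, fewer than $q\ell^d/2$ are good with probability at most $e^{-q\ell^d/8}$. This is at most $\frac12e^{-(d+1)L}$ once $\Gamma\ge8(d+2)/q$.

We can therefore fix $\theta^0,\dots,\theta^d$ with at least $q\ell^d/2$ good cubes, such that
$$\Omega=\{\omega:(\theta^i,\xi,\omega)\in\mathcal S\text{ for }0\le i\le d\}$$
has probability at least $e^{-(d+2)L}$. Let $E$ be the union, over the good cubes, of the sets $\{|x-x_j|\le1/(8\ell)\}$. Its measure satisfies $|E|\ge4^{-d}q/2$.

Write $\rho_i=\rho_{\theta^i}$. For $1\le i\le d$ define
$$H_i(x,y)=K(x,y)g(y)\,[\rho_0(x)\rho_i(y)-\rho_i(x)\rho_0(y)].$$
Let $u=f_\omega-f_{\omega'}$ with $\omega,\omega'\in\Omega$. By (5.9), each function $b_i=K(g\rho_iu)-g\rho_iJu$ has norm at most $C\eta\varepsilon$. The terms involving $J$ cancel in $\rho_0b_i-\rho_ib_0$, which equals $H_iu$. Since also $\|\rho_i-1\|_\infty\le C\ell^{-\alpha}$, we obtain
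$$\|H_i(f_\omega-f_{\omega'})\|\le C\eta\varepsilon\quad(\omega,\omega'\in\Omega),\qquad\|H_i\|_{\rm op}\le C\ell^{-\alpha}.\tag{5.10}$$
By the definition of good cubes,
$$H_i(x,x+z)=a\ell^{1-\alpha}z_i\,K(x,x+z)g(x+z)\quad\text{for }x\in E,\ |z|\le1/(8\ell).\tag{5.11}$$

**Step 3. A trace at the two extreme scales.** Fix a real even Schwartz function $\phi$ on $\mathbb R^d$ with $\phi(0)=1$, whose Fourier transform $\mathcal F\phi$ is supported in $[-1,1]^d$. For $m\ge1$, let $F_m$ be convolution with $\phi(m\,\cdot)$, acting on periodic functions. Its Fourier multiplier is $m^{-d}\mathcal F\phi(k/m)$. Its operator, Hilbert–Schmidt and trace norms are therefore at most $Cm^{-d}$, $Cm^{-d/2}$ and $C$. Put
$$\mu(m)=\operatorname{tr}(\mathbf 1_EKgF_m)=\int_E\int_{\mathbb R^d}K(x,x+z)g(x+z)\phi(mz)\,dz\,dx,$$
where the equality is Poisson's summation formula. By (5.8) and the Cauchy–Schwarz inequality,
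$$|\mu(M)|\le C\sqrt D\,M^{-d/2}\le C\eta.\tag{5.12}$$

Next choose $(\theta,\omega)$ whose section of $\mathcal S$ has probability at least $e^{-L}$, and define
$$H_0h=K(\rho_\theta f_\omega h)-\rho_\theta(Jf_\omega)h.$$
By (5.9), $\|H_0(g_{\xi'}-g_{\xi''})\|\le C\eta\varepsilon$ for $\xi',\xi''$ in this section. Apply Lemma 5.3 to $\mathbf 1_EH_0$, with $\sigma_k=\varepsilon m_0^{-d/2}$ and $V=F_{m_0}$:
$$|\operatorname{tr}(\mathbf 1_EH_0F_{m_0})|\le CLm_0^{-d}+C\eta=C\eta+o(1).$$
Now $\|H_0-(2Kg-I)\|_{\rm op}\le C\ell^{-\alpha}+o(1)$, and
$$\operatorname{tr}(\mathbf 1_EF_{m_0})=|E|\sum_{k\in\mathbb Z^d}\phi(m_0k)=|E|+o(1).$$
As $F_{m_0}$ has bounded trace norm, it follows that
$$\big|2\mu(m_0)-|E|\big|\le C(\eta+\ell^{-\alpha})+o(1).\tag{5.13}$$

**Step 4. The trace is nearly the same at both scales.** We have
$$\phi(Mz)-\phi(m_0z)=\sum_{i=1}^dz_iV_i(z),\qquad V_i(z)=\int_{m_0}^M(\partial_i\phi)(mz)\,dm.$$
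Let $V_i$ also denote the corresponding convolution operator. By (5.11),
$$\mu(M)-\mu(m_0)=a^{-1}\ell^{\alpha-1}\sum_{i=1}^d\operatorname{tr}(\mathbf 1_EH_iV_i)+o(1).\tag{5.14}$$
Indeed, the two integrands agree for $|z|\le1/(8\ell)$. Elsewhere we use $|K|\le An$, $M\le n$ and $|V_i(z)|\le C_pM(m_0|z|)^{-p}$. These bound the remainder by $C_pn^{2-p\tau}$ for every $p>d+1$.

The multiplier of $V_i$ is
$$v_i(k)=2\pi\mathrm i\,k_i\int_{m_0}^Mm^{-d-1}\mathcal F\phi(k/m)\,dm.$$
It vanishes unless $1\le|k|\le M$, and $|v_i(k)|\le C(|k|\vee m_0)^{1-d}$. So $\|V_i\|_{\rm op}\le C\ell^{1-d}$. With $\sigma_k=aM^{-\beta}|k|^{-d/2}$,
$$\sum_{1\le|k|\le M}\sigma_k^{-2}\|V_i^*\varphi_k\|^2\le CM^{2\beta}\sum_{1\le|k|\le M}|k|^{2-d}\le CM^{2\beta+2}.$$
Lemma 5.3 and (5.10) now give
$$|\operatorname{tr}(\mathbf 1_EH_iV_i)|\le CL\ell^{1-\alpha-d}+C\eta\varepsilon M^{\beta+1}\le C\ell^{1-\alpha}(\Gamma^{-1}+\eta).$$
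We insert this in (5.14) and combine the result with (5.12) and (5.13):
$$4^{-d}q/2\le|E|\le C(\eta+\Gamma^{-1}+\Gamma^{-\alpha/d})+o(1).$$
This fails for $\Gamma$ large, $\eta$ small and $n$ large. So the oracle risk exceeds $\eta^2\varepsilon^2$ at some law of $\mathcal P$. □

### 5.5. Proof of Theorem 4.1

*Upper bound.* Let $M=\lceil n^{1/(2s+d)}\rceil$. For an integer $m$, write $\Pi_m$ for $\Pi_{(m,\dots,m)}$. We average over the pairs $(\Pi_m,\Pi_m)$ with $M\le m<2M$, which belong to $\mathcal T_n$ for large $n$. By (B1), $3/8\le\Pi_mf\le C$. The bias is $B=[\Pi_m,r]f$, and the frequencies $|j|>M/2$ of $r$ contribute at most $CM^{-\alpha}$ to its norm.

For $\chi_j(x)=e^{2\pi\mathrm ij\cdot x}$ with $|j|\le M/2$,
$$\|[\Pi_m,\chi_j]f\|^2=\sum_k|c_k(f)|^2\,\big|\mathbf 1\{|k+j|\le m\}-\mathbf 1\{|k|\le m\}\big|.$$
A given $k$ contributes only if $|k|>M/2$, and for at most $|j|$ values of $m$. The average of this expression over $m$ is thus at most $CM^{-2\beta}|j|/M$.

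Put $t=(s-\beta)_+$, so that $t\le1/2$ and $t<\alpha-d/2$. Minkowski's inequality and (B1) give
$$\Big(\frac1M\sum_{m=M}^{2M-1}\|[\Pi_m,r]f\|^2\Big)^{1/2}\le CM^{-\alpha}+CM^{-\beta-t}\sum_j(1+|j|)^t|c_j(r)|\le CM^{-s}.$$
Some $m$ therefore has $\|B\|\le CM^{-s}$. Lemma 5.1 with $L=O(\ln n)$ gives the upper bound.

*Lower bound.* By Stone's bound, only the index $\beta+1/2$ needs a proof. For small $a>0$, take
$$r=\frac12+a\sum_{i=1}^d\cos2\pi x_i,\qquad f=1+a\sum_{i=1}^d\sum_{j\ge1}j^{-\beta-1/2}\cos2\pi jx_i.$$
Then $Q_{r,f}\in\mathcal P$. All Fourier coefficients are nonnegative and summable, so $B$ and $Jf$ are bounded uniformly over $\mathcal T_n$.

Consider a pair $(\Pi_m,\Pi_{m'})$, and let $i$ minimize $m_i$.

- If $m_i\le m_i'$, the coefficient of $-B$ at $(m_i+1)\mathbf e_i$ is that of $r\Pi_{m'}f$. It is at least $\frac a2c_{m_i\mathbf e_i}(f)$.
- If $m_i>m_i'$, the coefficient of $B$ at $m_i\mathbf e_i$ is that of $r(f-\Pi_{m'}f)$. It is at least $\frac12c_{m_i\mathbf e_i}(f)$.

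In both cases $\|B\|\ge cD_m^{-(\beta+1/2)/d}$. The left side of (5.2) is thus at least $cn^{-(\beta+1/2)/(2\beta+1+d)}$ for every pair. This dominates $\sqrt{\ln n/n}$, and Lemma 5.2 gives the lower bound. □

### 5.6. Proof of Proposition 4.1

Choose a constant $r\in[1/4,3/4]$ such that $t_1=(\lambda_1-1)/(rc_G)$ and $t_2=\lambda_2-1$ differ. Fix $t$ strictly between them. Put
$$M=\lfloor an^{1/(2\beta+d)}\rfloor,\quad k=(M,\dots,M),\quad u^2=tD_k/n,\quad f=1+u\sqrt2\cos(2\pi k\cdot x).$$
For small $a$, we have $Q_{r,f}\in\mathcal P$, and $\sigma^2:=\mathbb EW_1^2=r/c_G$. Write $m\ge k$ for the coordinatewise order.

With the responses $W_i$, the nonconstant part of $\hat\psi_{\Pi_m}$ is $r(f-1)\mathbf 1\{m\ge k\}+\nu_m$, where $\nu_m$ is centered and $n\mathbb E\|\nu_m\|^2=\sigma^2D_m+O(1)$. Apply (5.3) to $\|\nu_m\|$ with arbitrarily small $\vartheta$. Integrating it in $x$ compares $\mathbb E\|\nu_m\|$ with $(\mathbb E\|\nu_m\|^2)^{1/2}$, and taking $x=(d+1)\ln n$ covers all $m$. Since $\ln n=o(D_k)$, we obtain, uniformly in $m$,
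$$n\|\nu_m\|^2=\sigma^2D_m+o_P(D_m+D_k).$$
The cross term involves a single Fourier coefficient and is $O_P(u/\sqrt n)=o_P(D_k/n)$. Passing to $\hat W_i$ multiplies the estimator by $\hat c=1+o_P(1)$.

Up to terms independent of $m$, and errors $o_P(D_m+D_k)$, the two criteria multiplied by $n$ are therefore
$$r^2\big(t_1D_m-tD_k\mathbf 1\{m\ge k\}\big)\qquad\text{and}\qquad t_2D_m-tD_k\mathbf 1\{m\ge k\}.$$
With probability tending to one, $\hat m\ge k$ if and only if $t>t_1$, and $\hat m'\ge k$ if and only if $t>t_2$. Exactly one of the selected spaces then contains the frequency $k$, so the selected pair has $|B|=r|f-1|$. By Lemma 5.2, its error is at least $cu$ with probability at least $1/2$. Finally $u^2\asymp n^{-2\beta/(2\beta+d)}$. □
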